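# First Hitting Time Analysis of General Markov Chains through a Hidden Independence Sampler

Claude

*Autonomous unpublished manuscript*

In this paper, we show that the hitting time theory of the Independence Metropolis Sampler (IMS) extends to general Markov chains, reversible or not, with or without a spectral gap. To a chain with stationary probability $p$ we attach a proposal $q$ and a time unit $T$. From one fixed initial distribution, the chain hits every set $A$ in mean time at most $T/q(A)$. If each visited state $x$ is kept with probability $q(x)/(Tp(x))$, the kept states form a chain with maximal correlation at most $1/2$. Up to absolute constants, these probabilities are the largest possible at all quantiles at once. For reversible chains, we deduce that every weak Poincaré inequality follows from a weighted one with no loss in the rate, and we give an explicit bound in terms of local mixing times. We conclude by extending the total variation bound of Maciuca and Zhu to Metropolis-Hastings algorithms with dependent proposals.

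Keywords: First Hitting Time, Independence Metropolis Sampler, Metropolis-Hastings, Thinning, Weak Poincaré Inequality.

## 1 Introduction

The IMS simulates a target probability $p$ by accepting or rejecting independent draws from a proposal $q$. Its geometric convergence rate is decided by the smallest value of the ratio $w=q/p$ (Liu [15], Mengersen and Tweedie [18]). Maciuca and Zhu [16] found that its first hitting times escape this worst case. On a finite space, starting from $q$,

$$\frac1{\min\{p_i,q_i\}}\le E[\tau(i)]\le\frac1{\min\{p_i,q_i\}}\cdot\frac1{1-\|p-q\|_{TV}}.\tag{1.1}$$

The upper bound is a local factor times a global factor, and a few bad states hardly affect the latter. The proof uses the eigenvectors of the IMS. For dependent proposals, the bounds in [16] return to worst-case ratios, and a detailed analysis is left open. We ask whether an arbitrary chain has a local and a global factor of this kind.

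Let us review what is known. A reversible chain with spectral gap $\gamma$ hits a set $A$ from stationarity in mean time $O(1/(\gamma p(A)))$ (Aldous and Brown [2]). Hitting times of large sets characterize the worst-case mixing time (Oliveira [21], Peres and Sousi [22]) and the relaxation time (Hermon [11], who also treats non-reversible chains). One bad state can make any of these parameters arbitrarily large.

Weak Poincaré inequalities (Röckner and Wang [23], Andrieu et al. [3]) tolerate bad states but do not locate them. Weighted inequalities do locate them, and imply weak ones (Cattiaux et al. [6]). For gradient forms, a converse based on measure-capacity estimates is stated in [5, Proposition 4.3]. We know of no converse for general kernels that preserves the rate.

Two qualitative results are close to ours. Neveu [20] showed that a Harris chain becomes uniformly ergodic when observed at a small enough state-dependent rate. Marrakchi [17] and Li, Vigolo and Zhang [14] showed that strongly ergodic group actions have spectral gaps on suitable subsets. Here we determine how often a chain can be observed while keeping a constant gap.

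*Example:* Consider the nearest-neighbor Metropolis walk on $\{1,2,\dots\}$ with $p_k\propto k^{-a-1}$, $a>0$. It has no spectral gap and almost never rejects far from the origin, so it looks nothing like an IMS. Yet it needs about $L^{a+2}$ steps to reach $[L,\infty)$, just like the IMS with $q_k\propto k^{-a-3}$. We shall see that this is a general phenomenon.

For a kernel $\mathbf K$ with stationary probability $p$, put

$$b(t)=\sup_{0\le f\le1}\Big\{Var_p(f)-t\int|f-\mathbf Kf|\,dp\Big\}.$$

Our only assumption is that $b(t)\to0$. It holds for every finite irreducible chain, every positive Harris chain and every strongly mixing chain.

- In section 2, we study the chain obtained by keeping each visited state with a state-dependent probability. In section 3, we prove the main result. There are a probability $q=wp$, a number $T$ and an initial distribution $\mu\le2p$ such that:

  i) keeping $X_n$ with probability $w(X_n)/T$ gives a chain with maximal correlation at most $1/2$;

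  ii) $\frac1{18}\,p(T/w\ge Ct)\le b(t)\le p(T/w>t)$ for all $t\ge1$, where $C$ is an absolute constant;

  iii) $E_\mu[\tau(A)]\le T/q(A)$ for every set $A$.

  The second inequality in ii) holds for any choice satisfying i), so our choice is optimal up to constants. The bound iii) is sharp up to a constant on the sublevel sets of $w$. We also bound the tail of $\tau(A)$.

- In section 4, we show that a reversible kernel dominates, in Dirichlet form, an IMS that converges as fast as it does, up to constants. This gives the equivalence of weak and weighted Poincaré inequalities. If $t(x)$ is the mixing time from $x$, we also obtain, for a suitable $\mu$,

  $$E_\mu[\tau(A)]\le C\Big(\int_A\frac{p(dx)}{t(x)}\Big)^{-1},\quad\forall A.$$

- In section 5, we extend the upper bound in (1.1) to Markov proposals and to samplers built from many IMS components. The mismatch between proposal and target enters only through total variation distances.

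The main difficulty is to handle all time scales at once. Finding a good subset at each scale and adding the resulting inequalities loses a factor that grows with the number of scales. Instead, we find one good subset, as in expander pruning [14, 24]. We then share the excursions from it among the states they visit, using the balanced allocations of Fujishige [8] and Hajek [10].

## 2 Thinned chains and their hitting times

Let $\{X_n\}_{n\ge0}$ be a Markov chain with kernel $\mathbf K$ and stationary probability $p$ on a standard Borel space $\Omega$. We assume ergodicity, meaning that bounded solutions of $\mathbf Kf=f$ are $p$-almost everywhere constant. All sets and functions are measurable, and null sets are ignored. The *first hitting time* of $A$ is $\tau(A)=\min\{n\ge1:X_n\in A\}$.

For a finite measure $m$ we write $|m|=m(\Omega)$, $m(f)=\int f\,dm$, $E_m=\int E_x\,m(dx)$, and similarly $P_m$. We put

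$$V_m(f)=\min_c\int(f-c)^2dm,\qquad D(f)=\int|f-\mathbf Kf|\,dp,\qquad\mathcal E(f)=\langle f,f-\mathbf Kf\rangle_p.$$

Note that $V_m(f)$ increases with $m$. Let $\mathcal F$ be the set of functions with values in $[0,1]$. As $f-\mathbf Kf$ has mean zero,

$$\mathcal E(f)=\langle f-\tfrac12,f-\mathbf Kf\rangle_p\le\tfrac12D(f),\quad\forall f\in\mathcal F.\tag{2.1}$$

**Definition 2.1** *A* rate *is a function $r\in\mathcal F$ with $p(r)>0$. We write $m=rp$ and $\nu=m/|m|$. Given the trajectory, mark each time $n$ independently with probability $r(X_n)$, and let $\sigma$ be the first marked time $n\ge1$. The* thinned kernel *is $\mathbf Ug(x)=E_x[g(X_\sigma)]$.*

*The rate has* gap $\gamma\in(0,1]$ *if $\langle g,g-\mathbf Ug\rangle_m\ge\gamma V_m(g)$ for all $g\in L^2(m)$. It is* decorrelating *if $\mathbf U$ has norm at most $1/2$ on the functions of mean zero in $L^2(\nu)$.*

A decorrelating rate has gap $1/2$. The marked times cut the trajectory into *tours*, the first being $X_0,\dots,X_\sigma$. A tour *meets* $A$ if one of its states after the initial one is in $A$.

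We use two classical facts. The first is Kac's theorem on induced transformations [1, section 1.5], applied to the stationary ergodic sequence of states and marks. It says that the tours form a stationary sequence under $P_\nu$, so that $m\mathbf U=m$, and that

$$E_m\sum_{n=0}^{\sigma-1}g(X_n)=p(g),\quad\forall g\ge0.\tag{2.2}$$

The second is Cheeger's inequality ([13], [14, Theorem A]). Let $\Phi(B)=\int_B\mathbf U(x,B^c)\,m(dx)$, which equals $\Phi(B^c)$ by stationarity. If $\Phi(B)\ge c\,m(B)$ whenever $\nu(B)\le1/2$, then the rate has gap $c^2/2$. Reversibility is not needed, since averaging $\mathbf U$ with its time reversal changes neither $\Phi$ nor the quadratic form.

The next result links the gap of the thinned chain to one step of the original chain.

**Proposition 2.2** *Let $r$ be a rate.*

*i) If $r$ has gap $\gamma$, then $V_m(f)\le D(f)/(2\gamma)$ for all $f\in\mathcal F$.*

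*ii) If $V_m(f)\le D(f)$ for all $f\in\mathcal F$, then $2^{-8}r$ is decorrelating.*

*iii) If $V_m(f)\le D(f)+\eta|m|$ for all $f\in\mathcal F$, where $0\le\eta\le1/18$, then there is a set $S$ with $\nu(S)\ge1-6\eta$ such that $r1_S$ has gap $1/1152$.*

Proof: *i)* By optional stopping, $f(x)-\mathbf Uf(x)=E_x\sum_{n<\sigma}(f-\mathbf Kf)(X_n)$. Hence (2.2) gives $\int|f-\mathbf Uf|\,dm\le D(f)$, and

$$\gamma V_m(f)\le\langle f-\tfrac12,f-\mathbf Uf\rangle_m\le\tfrac12D(f).$$

For the other two parts, fix a set $B$ and let $h=\mathbf U1_B$. Conditioning on the first step gives $h=\mathbf K(r1_B+(1-r)h)$, so $h-\mathbf Kh=\mathbf K(r(1_B-h))$. Therefore

$$D(h)\le\int|1_B-h|\,dm=2\Phi(B).\tag{2.3}$$

Since $m(h)=m(B)$, we also have

$$V_m(1_B)-V_m(h)=\int(1_B-h)(1_B+h-1)\,dm\le2\Phi(B).$$

Applying the hypothesis to $h$, with $\eta=0$ in case *ii)*, we get

$$m(B)\,\nu(B^c)\le4\Phi(B)+\eta|m|.\tag{2.4}$$

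*ii)* By (2.4) and Cheeger's inequality with $c=1/8$, the rate $r$ has gap $2^{-7}$. Let $\varepsilon=2^{-8}$. The marks for $\varepsilon r$ are obtained by keeping each mark for $r$ with probability $\varepsilon$, so the thinned kernel of $\varepsilon r$ is $\varepsilon\mathbf U(\mathbf I-(1-\varepsilon)\mathbf U)^{-1}$. For $g$ of mean zero, $\langle g,g-(1-\varepsilon)\mathbf Ug\rangle_\nu\ge2^{-7}\nu(g^2)$. The inverse thus has norm at most $2^7$ on such functions, and the claim follows.

*iii)* Consider the family of sets $B$ with $\nu(B)\le2/3$ and $\Phi(B)\le m(B)/24$. It contains the empty set and is closed under countable increasing unions. Hence it has an element $B$ that is maximal up to $\nu$-null sets. From (2.4), $\nu(B)/3\le\nu(B)/6+\eta$, so $\nu(B)\le6\eta\le1/3$. Put $S=B^c$.

Let $A\subset S$ with $0<\nu(A)\le\nu(S)/2$. Let $F$ be the average of the two flows of $m(dx)\mathbf U(x,dy)$ between $A$ and $S\setminus A$. As $\nu(A\cup B)\le2/3$, maximality gives

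$$\frac{m(A)+m(B)}{24}<\Phi(A\cup B)\le F+\Phi(B)\le F+\frac{m(B)}{24}.$$

So $F\ge m(A)/24$. The thinned kernel of $r1_S$ dominates $\mathbf U$ on $S\times S$, and its two flows between $A$ and $S\setminus A$ are equal. Both are therefore at least $F$, and Cheeger's inequality with $c=1/24$ applies. □

A gap controls the number of tours needed to meet a set, but tours can be very long. We deal with this through the choice of the initial distribution.

**Proposition 2.3** *Let $r$ have gap $\gamma$, and put $\kappa(A)=P_m(\tau(A)\le\sigma)$. There is a probability $\mu\le\frac43\nu$ such that, for every $A$,*

$$E_\mu[\tau(A)]\le\frac{32}{\gamma\,\kappa(A)}\le\frac{32}{\gamma\,m(A)}.$$

*If $\kappa(A)\le|m|/2$, then also $E_\mu[\tau(A)]\ge|m|/(8\,\kappa(A)\sup r)$.*

Proof: We construct $\mu$ by following Garsia's proof of the maximal ergodic theorem [9]. Let $\ell(x)=E_x[\sigma]$, so that $\nu(\ell)=1/|m|$ by (2.2), and let $e=\ell-4/|m|$. Define

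$$W_0=0,\qquad W_{j+1}=\max\{0,\,e+\mathbf UW_j\}.$$

These functions are $\nu$-integrable and increase with $j$. On $H_{j+1}=\{W_{j+1}>0\}$ we have $e=W_{j+1}-\mathbf UW_j$, so

$$\int_{H_{j+1}}e\,d\nu\ge\nu(W_{j+1})-\nu(W_j)\ge0.$$

It follows that $\nu(H_{j+1})\le1/4$. Let $\mu$ be $\nu$ conditioned on the set where all the $W_j$ vanish. Then $\mu\le\frac43\nu$.

Now fix $A$ and let $a=\kappa(A)/|m|$. We have $\kappa(A)\ge P_m(X_\sigma\in A)=m(A)$. If $a=0$, then $\tau(A)=\infty$ almost surely, so assume $a>0$. Put

$$\mathbf U_Ag(x)=E_x[g(X_\sigma);\tau(A)>\sigma],\qquad u=1-\mathbf U_A1,$$

so that $\nu(u)=a$. For bounded $g\ge0$, let $J(g)=\langle g,g-\mathbf U_Ag\rangle_\nu$. As $\mathbf U_Ag\le\mathbf Ug$, we have $J(g)\ge\gamma Var_\nu(g)$. The inequality $2g(X_0)g(X_\sigma)\le g(X_0)^2+g(X_\sigma)^2$ gives $J(g)\ge\frac12\nu(ug^2)$. Thus

$$a\,\nu(g)^2\le2\nu(ug^2)+2Var_\nu(g)\le6J(g)/\gamma.$$

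Take $g_j=\sum_{i<j}\mathbf U_A^i1$. Then $g_j-\mathbf U_Ag_j\le1$, so $J(g_j)\le\nu(g_j)$ and $\nu(g_j)\le6/(\gamma a)$.

By induction, $\sum_{i<j}\mathbf U_A^ie\le W_j$, because $e+\mathbf U_AW_j\le e+\mathbf UW_j\le W_{j+1}$. Since $\mu(W_j)=0$,

$$\sum_{i<j}\mu(\mathbf U_A^i\ell)\le\frac4{|m|}\,\mu(g_j)\le\frac4{|m|}\cdot\frac43\cdot\frac6{\gamma a}=\frac{32}{\gamma\,\kappa(A)}.$$

As $j\to\infty$, the left side tends to the mean time at which the first tour meeting $A$ ends. This proves the upper bound.

For the lower bound, let $N$ be the number of marked times in $\{1,\dots,\tau(A)-1\}$, so that $E_\mu[N]\le E_\mu[\tau(A)]\sup r$. If $N<k$, one of the first $k$ tours meets $A$. Hence $P_\mu(N<k)\le ka'$, where $a'=4a/3\le2/3$, and

$$E_\mu[N]\ge\sum_{k\ge1}(1-ka')_+\ge\frac1{2a'}-\frac12\ge\frac1{8a}.\quad\square$$

## 3 The hidden IMS

We now construct a decorrelating rate that is as large as possible. We begin with the quantity that limits its size.

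### 3.1 The mixing profile

**Definition 3.1** *The* profile *of $\mathbf K$ is $b(t)=\sup_{f\in\mathcal F}\{Var_p(f)-tD(f)\}$, $t>0$.*

The profile is nonnegative, nonincreasing and continuous. To compare it with a familiar quantity, let

$$\alpha(n)=\sup_{A,B}|P_p(X_0\in A,X_n\in B)-p(A)p(B)|$$

be the strong mixing coefficient. For $f\in\mathcal F$,

$$Var_p(f)-Cov_p(f(X_0),f(X_n))=\langle f-\tfrac12,f-\mathbf K^nf\rangle_p\le\tfrac n2D(f).$$

Writing $f$ as a mixture of indicators bounds the covariance by $\alpha(n)$. Therefore

$$b(t)\le\alpha(n),\quad\forall n\le2t.\tag{3.1}$$

Averaging over $n$ before bounding the covariance shows that $b(t)\to0$ also for periodic positive Harris chains, whose Cesàro averages converge in total variation.

### 3.2 Sharing the tours among the states

Fix a rate of the form $r_0=\theta1_S$, with $\theta$ constant. In this subsection and in the proof of Theorem 3.3, the tours, $\sigma$, $m_0$ and $\kappa_0$ refer to $r_0$. The set function $\kappa_0$ is not additive. We find a measure below it that agrees with it on a nested family of sets.

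**Lemma 3.2** *There is $r_1\in\mathcal F$, vanishing on $S$, such that $m_1=r_1p$ satisfies:*

*i) $m_1(g)\le E_{m_0}[\max_{1\le n\le\sigma}g(X_n)]$ for all $g\ge0$. In particular, $m_1(A)\le\kappa_0(A)$ for all $A$.*

*ii) $m_1(A_s)=\kappa_0(A_s)$ for all $s\ge0$, where $A_s=\{x\notin S:r_1(x)\le s\}$.*

Proof: On the pairs consisting of a tour and a position $0\le n<\sigma$, let $M$ be the product of $P_{m_0}$ and counting measure. By (2.2), $M$ is a probability under which the state $X_n$ has distribution $p$.

An *allocation* gives the positions of each tour weights $a_n\ge0$, which vanish when $X_n\in S$ and sum to one if the tour leaves $S$. Its *load* is $L_a(x)=E_M[a\mid X_n=x]$. This function belongs to $\mathcal F$, vanishes on $S$ and satisfies

$$p(gL_a)=E_{m_0}\sum_{n<\sigma}a_ng(X_n),\quad\forall g\ge0.\tag{3.2}$$

The allocations form a nonempty, closed, bounded, convex subset of $L^2(M)$. The continuous convex function $a\mapsto p(L_a^2)$ therefore has a minimizer $a^*$. Put $r_1=L_{a^*}$. Since $X_0\in S$, part *i)* follows from (3.2).

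For any allocation $a$, minimality gives $p(r_1(L_a-r_1))\ge0$, that is,

$$E_{m_0}\sum_{n<\sigma}(a_n-a_n^*)\,r_1(X_n)\ge0.$$

Choose $a$ to put all its weight on the first position that minimizes $r_1(X_n)$ among the positions outside $S$. The sum is then nonpositive for every tour, so it vanishes for almost every tour. Thus $a^*$ charges only minimizing positions.

Consequently, a tour that meets $A_s$ puts weight one on $A_s$, and any other tour puts none there. Taking $g=1_{A_s}$ in (3.2) proves *ii)*. □

### 3.3 Main Result

**Theorem 3.3** *Assume that $b(t)\to0$, and let $t_0=\min\{t\ge1:b(t)\le1/18\}$. There are a number $T\in[2^{19}t_0,2^{20}t_0]$, a probability $\mu\le2p$ and a probability $q=wp$ with the following properties. The ratio $w$ takes values in $(0,3/2]$ and equals its maximum on a set of $p$-probability at least $2/3$. Moreover:*

*i) The rate $r=w/T$ is decorrelating, and so is every smaller rate.*

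*ii) For all $t\ge1$ and every decorrelating rate $r'$, including $r'=r$,*

$$\frac1{18}\,p\Big(\frac1r\ge2^{22}t\Big)\le b(t)\le p\Big(\frac1{r'}>t\Big).$$

*iii) For every set $A$, $\ E_\mu[\tau(A)]\le\dfrac T{q(A)}$.*

*iv) If $A=\{w\le s\}$ with $s<\max w$, then $E_\mu[\tau(A)]\ge2^{-23}\dfrac T{q(A)}$.*

Proof: Let $\theta=1/t_0$. By the definition of $b$,

$$\theta\,Var_p(f)\le D(f)+\theta/18,\quad\forall f\in\mathcal F.$$

Proposition 2.2 *iii)*, applied to the constant rate $\theta$, gives a set $S$ with $p(S)\ge2/3$ such that $r_0=\theta1_S$ has gap $1/1152$. Take $r_1$ from Lemma 3.2 and define

$$r_2=r_0+\min\{r_1,\theta\},\qquad r=2^{-19}r_2,\qquad T=1/p(r),\qquad w=Tr.$$

Write $m_2=r_2p$, so that $q/T=2^{-19}m_2$. We have $r_2\le\theta$, with equality on $S$. This gives the bounds on $T$, the bound $w\le3/2$, and the statement about the maximum. Positivity of $w$ will follow from *ii)* by letting $t\to\infty$.

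*i)* Let $f\in\mathcal F$, write $D=D(f)$, and let $c=m_0(f)/|m_0|$. Proposition 2.2 *i)* gives

$$\int(f-c)^2dm_0\le576D.\tag{3.3}$$

Next we bound the oscillation of $f$ along a tour. Put $g=f-\mathbf Kf$ and

$$Z_n=f(X_n)-f(X_0)+\sum_{k<n}g(X_k),\qquad\Gamma=\sum_{k<\sigma}|g(X_k)|.$$

Then $Z_n$ is a martingale with increments $f(X_{k+1})-\mathbf Kf(X_k)$. By (2.2), $E_{m_0}[\Gamma]=D$ and

$$E_{m_0}[Z_\sigma^2]=p\big(\mathbf K(f^2)-(\mathbf Kf)^2\big)=p\big(g\,(f+\mathbf Kf-1)\big)\le D.$$

For $n\le\sigma$ we have $|f(X_n)-f(X_0)|\le|Z_n|+\min\{1,\Gamma\}$. Doob's inequality therefore gives

$$E_{m_0}\Big[\max_{n\le\sigma}(f(X_n)-f(X_0))^2\Big]\le8D+2D=10D.$$

Together with (3.3) and Lemma 3.2 *i)*, this yields

$$\int(f-c)^2dm_1\le2\cdot576D+2\cdot10D=1172D.$$

As $m_2\le m_0+m_1$, we obtain $V_{m_2}(f)\le1748D\le2^{11}D$.

Now let $r'\le r$ be a rate. Then $2^8r'\le2^{-11}r_2$, so $2^8r'$ satisfies the hypothesis of Proposition 2.2 *ii)*. Hence $r'$ is decorrelating.

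*ii)* Let $r'$ be decorrelating and $m'=r'p$. By Proposition 2.2 *i)*, $V_{m'}(f)\le D(f)$ for $f\in\mathcal F$. With $c=m'(f)/|m'|\in[0,1]$,

$$Var_p(f)\le\int(f-c)^2dp\le tV_{m'}(f)+p(r'<1/t).$$

This proves the second inequality.

The first is trivial for $1\le t<t_0$, where $b(t)>1/18$. Let $t\ge t_0$ and $s=1/(8t)$. The set $A=\{1/r\ge2^{22}t\}$ is the set $A_s$ of Lemma 3.2, so

$$\kappa_0(A)=m_1(A)\le\frac{p(A)}{8t}.\tag{3.4}$$

Put $u(x)=P_x(\tau(A)\le\sigma)$. Define $f=1$ on $A$ and $f=(1-r_0)u$ elsewhere. Conditioning on the first step gives $\mathbf Kf=u$.

Thus $f-\mathbf Kf$ is nonnegative on $A$ and equals $-r_0u$ outside $A$. It has mean zero, and $r_0$ vanishes on $A$. It follows from (3.4) that

$$D(f)=2\kappa_0(A)\le\frac{p(A)}{4t},\qquad\int_Sf\,dp\le\frac{\kappa_0(A)}\theta\le\frac{p(A)}8\le\frac1{24}.$$

Since $A$ and $S$ are disjoint,

$$Var_p(f)\ge p(A)\int_S(1-f)^2dp\ge p(A)\Big(\frac23-\frac1{12}\Big).$$

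Therefore $b(t)\ge(\frac7{12}-\frac14)\,p(A)=p(A)/3$.

*iii)* Let $\mu$ be given by Proposition 2.3 for the rate $r_0$. Then $\mu\le\frac43p/p(S)\le2p$. Both $m_0(A)$ and $m_1(A)$ are at most $\kappa_0(A)$, so

$$E_\mu[\tau(A)]\le\frac{32\cdot1152}{\kappa_0(A)}\le\frac{2^{17}}{m_2(A)}\le\frac T{q(A)}.$$

*iv)* Here $A=A_{s'}$ for some $s'<\theta$. Hence $\kappa_0(A)=m_2(A)\le\theta/3\le|m_0|/2$, and Proposition 2.3 gives

$$E_\mu[\tau(A)]\ge\frac{p(S)}{8\,m_2(A)}\ge\frac1{12\,m_2(A)}\ge2^{-23}\frac T{q(A)}.\quad\square$$

Let $\mathbf K^*$ be the kernel that, with probability $1/T$, makes one IMS step with proposal $q$ and target $p$, and otherwise stays put. We call it the *hidden IMS* of $\mathbf K$. Away from the diagonal,

$$\mathbf K^*(x,dy)=\min\{r(x),r(y)\}\,p(dy).\tag{3.5}$$

To enter $A$ from outside, $\mathbf K^*$ must propose a state of $A$, which takes $T/q(A)$ steps on average. So *iii)* says that $\mathbf K$, started from $\mu$, finds every set at least as fast as its hidden IMS can enter it. The local factor is $1/q(A)$. The global factor $T$ depends only on how long it takes to bring the profile below $1/18$.

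*Remarks:* 1) By *ii)*, the assumption $b(t)\to0$ is necessary for a strictly positive decorrelating rate to exist.

2) One cannot take $\mu=p$ in general. An IMS with ratio $w$ waits at least $1/w(x)$ steps at $x$ on average. If $\int dp/w=\infty$, its mean hitting time of $\{w\ge1\}$ from $p$ is infinite.

### 3.4 Example

We return to the Metropolis walk with $p_k\propto k^{-a-1}$, allowing constants to depend on $a$. Here $\mathcal E(f)=\frac12\sum_kp_{k+1}(f_{k+1}-f_k)^2$. The product

$$\Big(\sum_{k>L}\frac{p_k}{k^2}\Big)\Big(\sum_{k\le L}\frac1{p_{k+1}}\Big)$$

is bounded in $L$. By the discrete Hardy inequality [19], this gives $\sum_kp_kk^{-2}(f_k-f_1)^2\le C\mathcal E(f)$. By (2.1) and Proposition 2.2 *ii)*, the rate $r(k)=c/k^2$ is decorrelating for small $c$. It corresponds to $q_k\propto k^{-a-3}$.

Conversely, let $f$ vanish up to $L$, rise linearly to $1$ at $2L$, and equal $1$ afterwards. Then $Var_p(f)$ is of order $L^{-a}$ and $D(f)=p_{L+1}/L$. Hence $b(t)$ is of order $t^{-a/2}$, as is $p(1/r>t)$.

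Proposition 2.3 bounds the hitting time of $[L,\infty)$ by $O(L^{a+2})$, which is the true order. From state $1$, however, the walk reaches the single state $L$ as soon as it reaches $[L,\infty)$. Reciprocal hitting times are thus not additive, and a lower bound like *iv)* cannot be expected for all sets.

### 3.5 Tail Distribution

From stationarity, the tail of a first hitting time is at most an exponential term plus the mass of the states with small ratio.

**Proposition 3.4** *In the setting of Theorem 3.3, for every set $A$, every $t\ge T/q(A)$ and every $n\ge1$,*

$$P_p(\tau(A)>n)\le3\,p(T/w>t)+3\exp\{-n/(32t)\}.$$

Proof: Let $B=\{r<1/t\}$ and $m=rp=q/T$. We use the marks of the rate

$$r'=\frac1t\max\Big\{1_{B^c},\frac{r1_A}{m(A)}\Big\}\le r,$$

which is decorrelating. We have $m'(A)\ge1/t$ and $|m'|\le2/t$. Hence $\nu'(A)\ge1/2$ and $1_{B^c}\,p\le2\nu'$.

If $g$ vanishes on $A$, then $\nu'(g)^2\le\frac12\nu'(g^2)$, so

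$$\nu'((\mathbf U'g)^2)\le\nu'(g)^2+\tfrac14Var_{\nu'}(g)\le\tfrac58\,\nu'(g^2).$$

Under $P_{\nu'}$, the first $k$ marked states after time $0$ therefore all avoid $A$ with probability at most $(5/8)^{k/2}$.

Put $L=n/(2t)$. By Markov's inequality, outside an event of $P_p$-probability at most $3p(B)$, we have $X_0\notin B$ and at least half of $X_1,\dots,X_n$ lie outside $B$. Given such a trajectory, the number of marks in $\{1,\dots,n\}$ is a sum of independent Bernoulli variables with mean at least $L$. By Chernoff's bound, it exceeds $L/2$ except with probability at most $e^{-L/8}$. Thus

$$P_p(\tau(A)>n)\le3p(B)+e^{-L/8}+2(5/8)^{L/4}\le3p(B)+3e^{-L/16}.\quad\square$$

### 3.6 Rate of Convergence

The comparison with $\mathbf K^*$ would say little if $\mathbf K^*$ converged much more slowly than $\mathbf K$. Let $\alpha^*$ denote its strong mixing coefficient.

**Proposition 3.5** *We have $\alpha^*(n)\le2\int e^{-2nr/3}dp$. In particular, if $\alpha(n)=O(n^{-a})$ for some $a>0$, then $\alpha^*(n)=O(n^{-a})$.*

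Proof: Run two copies of $\mathbf K^*$ from independent stationary states. Use the same update times, the same proposals $Y$ and the same uniform variables $\xi$. A copy at $x$ accepts when $\xi\le w(x)/w(Y)$.

Let $x$ be the state with the smaller ratio. If this copy accepts, so does the other, and they merge. If it rejects, then $w(Y)>w(x)$, so it still has the smaller ratio. Its acceptance probability per step is

$$\int\min\{r(x),r(y)\}\,p(dy)\ge\tfrac23r(x).$$

The second copy is independent of the initial state of the first. So $\alpha^*(n)$ is at most the probability that they have not merged by time $n$, which gives the bound.

If $\alpha(n)=O(n^{-a})$, then (3.1) and Theorem 3.3 *ii)* give $p(r\le y)=O(y^a)$. The second claim follows. □

## 4 Reversible kernels vs. the IMS

For reversible kernels, the comparison holds for the Dirichlet forms themselves, and it is not limited to polynomial rates. We first show that, for any rate and any reversible $\mathbf K$,

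$$\langle f,f-\mathbf Uf\rangle_m\le\mathcal E(f),\quad\forall f\in L^2(p).\tag{4.1}$$

By density we may take $f$ bounded. Let $J$ be the left side, $h=\mathbf Uf$ and $g=rf+(1-r)h$. Then $\mathbf Kg=h$ and $g-\mathbf Kg=r(f-h)$, so

$$\langle f,g-\mathbf Kg\rangle_p=J,\qquad\mathcal E(g)=J-\int(1-r)(f-h)^2dm\le J.$$

The Cauchy-Schwarz inequality for the symmetric form $\mathcal E$ gives $J^2\le\mathcal E(f)J$, which is (4.1).

**Theorem 4.1** *Let $\mathbf K$ be reversible with $b(t)\to0$, and let $\mathcal E^*$ be the Dirichlet form of its hidden IMS. Then, with $m=q/T$:*

*i) $\mathcal E^*(f)\le V_m(f)\le2\mathcal E(f)$ for all $f\in L^2(p)$.*

*ii) $\alpha^*(2^{24}n)\le72\,\alpha(n)+2e^{-2n}$ for all even $n\ge2$.*

Proof: *i)* The second inequality follows from (4.1), as $r$ has gap $1/2$. The kernel $\min\{r(x),r(y)\}$ is positive semidefinite and at most $r(x)$. So (3.5) gives $\mathcal E^*(f)\le\int f^2r\,dp$. Replacing $f$ by $f-c$ proves the first inequality.

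*ii)* For $t\ge1$ and $z\in[-1,1]$,

$$1\le2t(1-z)+e^{n/t}z^n.$$

Indeed, both terms are nonnegative, and if $1-z<1/(2t)$ then $z^n\ge e^{-2n(1-z)}\ge e^{-n/t}$. The spectral theorem and (2.1) now give $b(t)\le e^{n/t}\alpha(n)$.

Put $R=2^{22}r$. By Theorem 3.3 *ii)*, $p(R\le y)\le18e^{ny}\alpha(n)$ for $0<y\le1$. Proposition 3.5 then yields

$$\alpha^*(2^{24}n)\le2\int e^{-2nR}dp=2\int_0^\infty2ne^{-2ny}p(R\le y)\,dy\le72\,\alpha(n)+2e^{-2n}.\quad\square$$

**Corollary 4.2** *Let $\mathbf K$ be reversible and satisfy the weak Poincaré inequality*

$$Var_p(f)\le s\,\mathcal E(f)+\beta(s),\quad\forall f\in\mathcal F,\ s\ge1,\tag{4.2}$$

*where $\beta(s)\to0$. Then there is a weight $\omega>0$ such that*

$$\min_c\int(f-c)^2\omega\,dp\le\mathcal E(f),\quad\forall f\in L^2(p),\tag{4.3}$$

*and $p(\omega\le2^{-23}/s)\le18\beta(s)$ for all $s\ge1$. Conversely, (4.3) implies (4.2) with $\beta(s)=p(\omega<1/s)$.*

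Proof: By (2.1), $b\le\beta$. Take $\omega=r/2$ and apply Theorem 3.3 *ii)* and Theorem 4.1 *i)*. For the known converse, split $\int(f-c)^2dp$ according to whether $\omega\ge1/s$. □

Passing from (4.2) to (4.3) and back thus changes $\beta$ and its argument only by absolute constants. No regularity of $\beta$ is needed.

The rate in Theorem 3.3 comes from an optimization problem. Reversibility also provides an explicit rate, although not necessarily an optimal one. A related inequality for killed Brownian motion, weighted by a quantile of the absorption time, is proved in [7].

**Theorem 4.3** *Let $\mathbf K$ be reversible, and let $t(x)$ be positive integers with $\|\mathbf K^{t(x)}(x,\cdot)-p\|_{TV}\le1/4$. Then the rate $1/t(x)$ has gap $2^{-15}$. Consequently, (4.3) holds with $\omega(x)=2^{-15}/t(x)$, and there is $\mu\le\frac43\nu$ such that*

$$E_\mu[\tau(A)]\le2^{20}\Big(\int_A\frac{p(dx)}{t(x)}\Big)^{-1},\quad\forall A.$$

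Proof: Fix $B$ with $\nu(B)\le1/2$ and let $h=\mathbf U1_B$. We use the Littlewood-Paley type function

$$G=\frac14\Big[(h-\mathbf Kh)^2+\sum_{k\ge0}(\mathbf K^kh-\mathbf K^{k+2}h)^2\Big].$$

On $[-1,1]$ we have $(1-z)^2+\sum_kz^{2k}(1-z^2)^2=2(1-z)$. By the spectral theorem, $p(G)=\frac12\mathcal E(h)$.

Put $h_n=\frac12(\mathbf K^nh+\mathbf K^{n+1}h)$. Telescoping and the Cauchy-Schwarz inequality give $(h-h_n)^2\le(n+1)G$. For $g(x)=h_{t(x)}(x)$, it follows from (2.1) and (2.3) that

$$\int(h-g)^2dm\le2p(G)\le\Phi(B),\qquad\int(1_B-h)^2dm\le2\Phi(B).$$

Hence $\int(1_B-g)^2dm\le(1+\sqrt2)^2\Phi(B)\le6\Phi(B)$.

By the choice of $t(x)$, we have $|g-p(h)|\le1/4$. So either $g\le3/4$ everywhere or $g\ge1/4$ everywhere. In both cases $\int(1_B-g)^2dm\ge m(B)/16$.

Thus $\Phi(B)\ge m(B)/96$, and Cheeger's inequality gives the gap. The two consequences follow from (4.1) and Proposition 2.3. □

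*Remark:* Theorem 4.3 fails without reversibility. On $\{0,\dots,N\}$, let each $k\ge1$ move to $k-1$. Let $0$ move to $N$ with probability $\varepsilon=1/(8N)$ and otherwise stay put. Then $p_0=8/9$, $p_k=\varepsilon p_0$ for $k\ge1$, and we may take $t(k)=\max\{k,1\}$.

For $A=\{1,\dots,N\}$, the integral in the theorem is at least $\varepsilon p_0\log N$. But any $\mu\le\frac43\nu$ gives mass more than $1/2$ to $0$, so $E_\mu[\tau(A)]\ge1/(2\varepsilon)$. Local mixing times therefore cannot replace the allocation of Lemma 3.2 in general.

## 5 Bounds for Metropolis-Hastings kernels with dependent proposals

We return to the question left open in [16]. Let the proposal kernel $Q$ be reversible with respect to a probability $\pi$ equivalent to $p$, and put $\rho=dp/d\pi$. The Metropolis-Hastings kernel $\mathbf K$ accepts a move from $x$ to $y$ with probability $\min\{1,\rho(y)/\rho(x)\}$.

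Kim and Rao [12] give conditions, including boundedness of $\rho$, under which $\mathbf K$ inherits a spectral gap from $Q$. We impose no bound on $\rho$. We write $p\wedge\pi$ for the measure $\min\{1,\rho\}\pi$.

**Theorem 5.1** *Let $\lambda<1$ be the norm of $Q$ on the functions of mean zero in $L^2(\pi)$, and let $\delta=\|p-\pi\|_{TV}$. Assume that*

$$\eta:=\frac{8\lambda^2\delta}{(1-\lambda)(1-\delta)^2}\le\frac1{18}.$$

*Then there are a set $S$, carrying a fraction at least $1-6\eta$ of the mass of $p\wedge\pi$, and a probability $\mu\le2(p\wedge\pi)/(1-\delta)$ such that*

$$E_\mu[\tau(A)]\le\frac{2^{16}}{(p\wedge\pi)(A\cap S)}\cdot\frac1{(1-\lambda)(1-\delta)},\quad\forall A.$$

Proof: We have

$$\mathcal E(f)=\frac12\iint\min\{\rho(x),\rho(y)\}\,(f(x)-f(y))^2\,\pi(dx)Q(x,dy).$$

Since $\rho>0$ and $\lambda<1$, this vanishes only for constant $f$, so $\mathbf K$ is ergodic.

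Put $v=\min\{1,\rho\}$, $\bar v=\pi(v)=1-\delta$ and $\gamma=1-\lambda$. Consider the rate $r=\gamma\bar v\,v/\rho$, for which $m=\gamma\bar v\,(p\wedge\pi)$ and $|m|=\gamma\bar v^2$.

For $f\in\mathcal F$, let $g=f-\nu(f)$. Then $|g|\le1$ and $\pi(vg)=0$. As $\min\{\rho(x),\rho(y)\}\ge v(x)v(y)$,

$$\mathcal E(f)\ge\pi(vg^2\,Qv)-\langle vg,Q(vg)\rangle_\pi\ge\pi\big(vg^2(Qv-\lambda v)\big).$$

Equivalently,

$$V_m(f)\le\mathcal E(f)+\pi(vg^2e),\qquad e=\gamma\bar v+\lambda v-Qv=(\lambda\mathbf I-Q)(v-\bar v).$$

*Case I:* $\lambda\ge1/2$. We have $e\le1-Qv$, and the right side is nonnegative with integral $\delta$. So $\pi(vg^2e)\le\delta\le4\lambda^2\delta$.

*Case II:* $\lambda<1/2$. We have $\pi(e^2)\le4\lambda^2Var_\pi(v)\le4\lambda^2\bar v\delta$. Using $e\le\gamma\bar v/2+e^2/(2\gamma\bar v)$ and $\gamma>1/2$, we get $\pi(vg^2e)\le\frac12V_m(f)+4\lambda^2\delta$.

In both cases, by (2.1),

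$$V_m(f)\le2\mathcal E(f)+8\lambda^2\delta\le D(f)+\eta|m|.$$

Proposition 2.2 *iii)* provides $S$. Proposition 2.3, applied to $r1_S$, gives $\mu$ and the bound, since $32\cdot1152\le2^{16}$. □

For the IMS, $\lambda=\eta=0$. There is then no restriction on $\delta$ and no exceptional set, and the bound has the form (1.1), up to the constant.

When $\lambda$ is close to $1$, an exceptional set with mass of order $\delta/(1-\lambda)$ is unavoidable. To see this, take small $\gamma,\varepsilon>0$ and $\pi=(1-\varepsilon-\gamma\varepsilon,\ \gamma\varepsilon,\ \varepsilon)$ on the path $0,1,2$. Let $Q$ have stationary flow $\gamma\varepsilon/4$ along each edge in each direction, so that $1-\lambda$ is of order $\gamma$. Obtain $p$ by moving almost all the mass of state $1$ to state $0$, so that $\delta\le\gamma\varepsilon$. As $p_1\to0$, crossing between $0$ and $2$ takes arbitrarily long. One of these two states must be excluded, and each has mass at least $\varepsilon$.

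Finally, we consider the use of the IMS as a component of a larger algorithm, which motivated [16]. Let $p>0$ on a finite product space. The random-scan Gibbs sampler chooses coordinate $j$ with probability $c_j$ and redraws it from $p(\cdot\mid x_{-j})$. Let $\mathbf K$ replace this draw by one IMS step with proposal $q_j(\cdot\mid x_{-j})>0$. Conductance comparisons for such samplers are given in [4]. For hitting times, the average error of the proposals is enough.

**Theorem 5.2** *Suppose that the Gibbs sampler has spectral gap at least $\gamma\in(0,1]$, and that*

$$\delta:=\sum_jc_j\sum_xp(x)\,\|p(\cdot\mid x_{-j})-q_j(\cdot\mid x_{-j})\|_{TV}\le\frac\gamma{18}.$$

*Then there are a set $S$ with $p(S)\ge1-6\delta/\gamma$ and a probability $\mu\le2p$ such that*

$$E_\mu[\tau(A)]\le\frac{2^{16}}{\gamma\,p(A\cap S)},\quad\forall A.$$

Proof: The kernel $\mathbf K$ is irreducible, since it allows the same moves as the Gibbs sampler. For an IMS with ratio $w$,

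$$\min\{w(x),w(y)\}\ge1-(1-w(x))_+-(1-w(y))_+.$$

So its Dirichlet form at $f\in\mathcal F$ is at least the variance of $f$ minus the total variation distance between target and proposal. Apply this for each $j$ and $x_{-j}$ and take the average. The conditional variances average to the Dirichlet form of the Gibbs sampler, so

$$\mathcal E(f)\ge\gamma\,Var_p(f)-\delta.$$

By (2.1), the constant rate $\gamma$ satisfies the hypothesis of Proposition 2.2 *iii)* with $\eta=\delta/\gamma$. Proposition 2.3 completes the proof. □

A step-by-step coupling with the Gibbs sampler lasts only about $1/\delta$ steps. Theorem 5.2 applies even when $1/p(A)$ is exponentially large in the number of coordinates.

## 6 Conclusion

The factorization of hitting time bounds into a local and a global part does not depend on the eigenstructure of the IMS. Every chain whose profile tends to zero has a hidden proposal that supplies the local factor. The same proposal gives an optimal state-dependent thinning and, for reversible chains, a weighted Poincaré inequality with optimal tail.

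The constants are large, and we have not tried to optimize them. Also, the optimal proposal, the initial distribution and the exceptional sets are defined through the whole kernel. Estimating them from simulated trajectories remains an open problem.

## References

[1] Aaronson, J. (1997). An Introduction to Infinite Ergodic Theory, American Mathematical Society.

[2] Aldous, D. and Brown, M. (1992). Inequalities for rare events in time-reversible Markov chains I, in Stochastic Inequalities, IMS Lecture Notes 22, 1-16.

[3] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications, arXiv:2312.11689.

[4] Ascolani, F., Roberts, G.O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models, arXiv:2403.09416.

[5] Cattiaux, P., Cordero-Encinar, P. and Guillin, A. (2026). Weak functional inequalities for perturbed measures, arXiv:2603.07790.

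[6] Cattiaux, P., Gozlan, N., Guillin, A. and Roberto, C. (2010). Functional inequalities for heavy tailed distributions and application to isoperimetry, Electronic Journal of Probability 15, 346-385.

[7] Chen, Y., Xiao, J., Yang, D., Yuan, W. and Zhang, Y. (2026). Capacitary trapping and Brownian escape: a sharp Hardy principle for absorbing media, arXiv:2608.26663.

[8] Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector, Mathematics of Operations Research 5, 186-196.

[9] Garsia, A.M. (1965). A simple proof of E. Hopf's maximal ergodic theorem, Journal of Mathematics and Mechanics 14, 381-382.

[10] Hajek, B. (1990). Performance of global load balancing by local adjustment, IEEE Transactions on Information Theory 36, 1398-1414.

[11] Hermon, J. (2023). Relaxation times are stationary hitting times of large sets, arXiv:2304.05878.

[12] Kim, M. and Rao, V. (2026). Spectral gap inheritance for Metropolis-Hastings with reversible proposals, arXiv:2611.02381.

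[13] Lawler, G.F. and Sokal, A.D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, Transactions of the American Mathematical Society 309, 557-580.

[14] Li, K., Vigolo, F. and Zhang, J. (2020). A Markovian and Roe-algebraic approach to asymptotic expansion in measure, arXiv:2008.12572.

[15] Liu, J.S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling, Statistics and Computing 6, 113-119.

[16] Maciuca, R. and Zhu, S.C. (2006). First hitting time analysis of the Independence Metropolis Sampler, Journal of Theoretical Probability 19, 235-261.

[17] Marrakchi, A. (2018). Strongly ergodic actions have local spectral gap, Proceedings of the American Mathematical Society 146, 3887-3893.

[18] Mengersen, K.L. and Tweedie, R.L. (1996). Rates of convergence of the Hastings and Metropolis algorithms, Annals of Statistics 24, 101-121.

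[19] Miclo, L. (1999). An example of application of discrete Hardy's inequalities, Markov Processes and Related Fields 5, 319-330.

[20] Neveu, J. (1972). Potentiel markovien récurrent des chaînes de Harris, Annales de l'Institut Fourier 22, 85-130.

[21] Oliveira, R.I. (2012). Mixing and hitting times for finite Markov chains, Electronic Journal of Probability 17, no. 70.

[22] Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets, Journal of Theoretical Probability 28, 488-519.

[23] Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, Journal of Functional Analysis 185, 564-603.

[24] Saranurak, T. and Wang, D. (2019). Expander decomposition and pruning: faster, stronger, and simpler, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2616-2635.
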